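# A Square-Root Law for Information Leakage under Adaptive One-Try Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the leakage of a finite information hiding system when the attacker runs it $n$ times on a fixed secret, chooses the inputs adaptively, and makes one guess. Let $R(k)$ be the rank of the matrix describing $k$ executions. This sequence is computable in polynomial time and increases to the number $K$ of indistinguishability classes. It is elementary that the multiplicative leakage is at most $R(n)$. We prove that it is at most $30\,R(k)$ already for $k=\lceil\sqrt n\,\lceil\log R(n)\rceil\rceil$. No assumption is made on the probabilities or on the number of inputs and observables. The square root is optimal for every rank sequence: some system with ranks at most $R$ leaks $R(k)/2$ within $O(k^2\log R(1))$ executions. We also show that, if $n$ executions identify every class with probability at least $2/3$, then $R(k)=K$ for some $k=O(\sqrt n\log K)$. The bounds extend to hidden Markov models with inputs, uniformly in the trace length.

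**Keywords:** quantitative information leakage, adaptive attacks, min-entropy, Hilbert function, hidden Markov models.

## 1 Introduction

A system that releases little information in one execution may release a great deal in many. Boreale, Pampaloni and Paolini [5] determined the limit of this process for one-try attacks [20]. Under the uniform prior, the multiplicative leakage tends to the number $K$ of distinct rows of the channel matrix. Indistinguishability also governs the limit when inputs are chosen adaptively [4].

When the secret is a long key, $K$ may be enormous, and no feasible attack comes near the limit. One then needs to bound the leakage $L(n)$ of the best attack with $n$ executions. The standard bounds count empirical distributions of observables [16,19]. Their exponent grows with the number of observables and, for chosen inputs, with the number of inputs. They ignore the rest of the matrix.

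We give a finite-time counterpart of the class count. Let $R(k)$ be the rank of the matrix whose rows are secrets and whose columns are transcripts of $k$ executions. Then $R(k)$ increases to $K$, and a trace argument gives $L(n)\le R(n)$. Our main result is that $n$ can be replaced by nearly its square root. For all positive integers $k,d$,

$$R(k)\le\binom{k+d}{d}\quad\Longrightarrow\quad L(n)\le 4\,R(k)\,e^{2nd^2/k^2}\quad\text{for every }n. \tag{1}$$

If $2\le R(k)\le2^k$, one may take $d=\lceil\log R(k)\rceil$. Thus a single rank, computed for $k$ executions, controls all adaptive attacks with $k^2/d^2$ executions up to a constant factor.

The secrets may form any finite set. They need no parametrization or geometric structure, and probabilities may vanish. We prove a converse for every rank sequence, up to logarithmic factors in the number of executions. We also derive an algebraic limit on the rate of convergence studied in [5].

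**Related work.** Köpf and Basin [15] introduced a model of adaptive side-channel attacks, which Boreale and Pampaloni [4] developed for probabilistic systems. For one input and $b$ observables, Köpf and Smith [16] proved $L(n)\le\binom{n+b-1}{b-1}$. Smith and Smith [19] found the exact worst case, of order $n^{(b-1)/2}$. Inequality (1) shows that this gain of a square root holds for every rank sequence, and against adaptive attackers. Rates of approach to the limiting leakage are treated for many metrics in [22].

Liu, Attias and Roy [17] showed that $\ln L(n)$ is the minimax regret of prediction with contexts under logarithmic loss. General bounds on that regret use sequential covering numbers [13,17]. For $d$-parameter classes, Wu et al. [23] obtain the leading term $d\ln n$ under a Lipschitz condition, and $\frac d2\ln n$ under a Hessian bound. Our hypothesis is purely linear-algebraic.

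Similar square roots occur in polynomial approximation [18] and in the Varopoulos–Carne bound for reversible walks [8]. Our proof uses the three-term recurrence for orthogonal polynomials [9], the matrix geometric mean [2], and the semidefinite formulation of quantum guessing probability [14]. Weighting nested subspaces exponentially is an idea from the multiplicative adversary method [21], and Lemma 2 is in the spirit of Forster's rescaling [11].

**Structure of the paper.** Section 2 collects the classical results we use. Section 3 defines the model. Section 4 proves the main bound, its converse and its consequence for identification. Section 5 gives examples, Section 6 treats hidden Markov models, and Section 7 concludes.

## 2 Notations and Preliminary Results

We write $\log$ for the base-2 logarithm and $x_+$ for $\max(x,0)$. Matrices are real. The relation $X\succeq Z$ means that $X-Z$ is positive semidefinite, and $\|\cdot\|_F$ is the Frobenius norm. For positive definite $Y$, we have $Y\succeq uu^T$ iff $u^TY^{-1}u\le1$.

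**Fact 1** ([2], [3, Ch. 4]). *Let $X,Z\succeq0$. Among the symmetric matrices $M$ such that*
$$\begin{pmatrix}X&M\\M&Z\end{pmatrix}\succeq0$$
*there is a greatest one, the geometric mean $X\#Z$. It is positive semidefinite.*

The singular case follows from the definite one by taking the decreasing limit of $(X+\epsilon I)\#(Z+\epsilon I)$.

**Fact 2** ([3, §1.3]). *If the block matrix above is positive semidefinite, with $X=GG^T$ and $Z=HH^T$ for square $G,H$, then $M=GCH^T$ for some $C$ of operator norm at most 1.*

**Fact 3** (Macaulay, see [7, §4.2]). *Let $h(j)$ be the dimension of the degree-$j$ part of a commutative graded algebra generated over a field by finitely many elements of degree one. Fix $j\ge1$ and any number of variables for which there are at least $h(j)$ monomials of degree $j$. Let $D$ consist of the $h(j)$ lexicographically smallest ones. Then $h(j+1)$ is at most the number of monomials of degree $j+1$ all of whose degree-$j$ divisors lie in $D$.*

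**Fact 4** ([10]). *A finite family of vectors can be partitioned into $b$ linearly independent subfamilies if every subfamily $T$ has rank at least $|T|/b$.*

## 3 Adaptive Attacks, Leakage, Rank Sequences

A *system* consists of finite sets of secrets $\mathcal S$, inputs $\mathcal A$ and observables $\mathcal O$, with a distribution $p(\cdot|s,a)$ on $\mathcal O$ for each $s$ and $a$. The model of [5] is the case of one input.

An *attack* $\tau$ assigns an input to each finite sequence of observables. The secret stays fixed and each execution uses fresh randomness, so
$$p_\tau(o^n|s)=\prod_{i=1}^n p\big(o_i\,|\,s,\tau(o^{i-1})\big).$$

**Definition 1 (leakage).** The leakage after $n$ executions is
$$L(n)=\max_\tau\sum_{o^n}\max_s p_\tau(o^n|s).$$

For a prior $\pi$, the probability of a correct guess is at most $L(n)\max_s\pi(s)$. The best attack achieves equality under the uniform prior [6]. A randomized attack is a mixture of deterministic ones and does no better.

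A *column* is a function $s\mapsto p(o|s,a)$. Two secrets are *indistinguishable* if all columns agree on them. Let $K$ be the number of classes of this relation.

**Definition 2 (rank sequence).** Let $P_k\subseteq\mathbb R^{\mathcal S}$ be the span of all pointwise products of $k$ columns, where $P_0$ consists of the constants. Put $R(k)=\dim P_k$. For nonempty $T\subseteq\mathcal S$, let $R_T(k)$ be the dimension of the restriction of $P_k$ to $T$.

The columns of each input sum to 1, so $P_k\subseteq P_{k+1}$. In algebraic terms, $R$ is the Hilbert function of the set of rows. We write $m_j^T=R_T(j)-R_T(j-1)$, with $R_T(-1)=0$.

Keeping one secret from each class changes neither $L$ nor $R$. In the proofs we therefore assume $|\mathcal S|=K$. Multiplying $K-1$ separating functions from $P_1$ then gives the indicator of any secret, so $P_{K-1}=\mathbb R^{\mathcal S}$. We let $\kappa$ be the least $k$ with $R(k)=K$.

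For an explicitly given rational matrix, the whole sequence $R$ is computable in polynomial time. Multiply a basis of $P_j$ by a basis of $P_1$, and select a basis of $P_{j+1}$ among these at most $K^2$ products. Fewer than $K$ rounds are needed.

The following folklore bound is our point of comparison.

**Proposition 1.** $L(n)\le R(n)$.

*Proof.* Fix an optimal attack with maximum-likelihood guessing. Let $G(s,s')$ be the probability of guessing $s'$ when the secret is $s$. Then $L(n)=\operatorname{tr}G$. The columns of $G$ lie in $P_n$, so $G$ has at most $R(n)$ nonzero eigenvalues. Each has modulus at most 1, since $G$ is stochastic. ∎

## 4 Bounds on Leakage and Their Tightness

**Main results.** We prove a slightly more flexible form of (1).

**Theorem 1.** *Let $k,d\ge1$ be integers with $R(k)\le\binom{k+d}{d}$. For every $n\ge0$ and $0<\eta<1$,*
$$L(n)\le\frac{R(k)}{(1-\eta)^2}\,\exp\Big(\frac{nd^2}{2\eta^2k^2}\Big).$$
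*In particular, $\eta=1/2$ gives (1).*

The idea is to give the attacker a hint, in the form of a unit vector $u_s$ depending on the secret. It may be pictured as a quantum state, although the proof uses only real matrices. The hint has a parameter $v>0$. Lemma 1 shows that, once the attacker holds the hint, each execution helps by a factor of at most $\cosh v\le e^{v^2/2}$. Lemmas 2 and 3 show that, for $v$ of order $d/k$, the hint itself can be made to leak only $O(R(k))$.

Fix weights $w\in(0,\infty)^{\mathcal S}$. In Euclidean space $\mathbb R^{\mathcal S}$, let $\Pi_j$ be the orthogonal projection onto
$$V_j=\{\sqrt w\,f:f\in P_j\}.$$
Put $E_j=\Pi_j-\Pi_{j-1}$, with $\Pi_{-1}=0$. The $E_j$ are mutually orthogonal projections of ranks $m_j^{\mathcal S}$, and they sum to $I$. With $e_s$ the standard basis vectors, define
$$q=e^{-v},\qquad Q=\sum_jq^jE_j,\qquad u_s=\frac{Qe_s}{\|Qe_s\|}.$$

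**Lemma 1 (one execution).** *For every $Y\succeq0$ and every input $a$ there are matrices $Y_o\succeq0$, $o\in\mathcal O$, such that:*

1. *$\sum_o\operatorname{tr}Y_o\le\cosh v\cdot\operatorname{tr}Y$;*
2. *for all $s$ and $\lambda\ge0$, if $Y\succeq\lambda u_su_s^T$ then $Y_o\succeq\lambda\,p(o|s,a)\,u_su_s^T$.*

*Proof.* Let $D_o$ be the diagonal matrix with entries $p(o|s,a)$. Put
$$N_o=QD_oQ^{-1},\qquad Y_o=Y\,\#\,(N_oYN_o^T).$$

For (2), write $p=p(o|s,a)$ and $Z=\lambda u_su_s^T$. Since $N_ou_s=pu_s$, the hypothesis gives $N_oYN_o^T\succeq p^2Z$. Hence
$$\begin{pmatrix}Y&pZ\\pZ&N_oYN_o^T\end{pmatrix}\succeq\begin{pmatrix}Z&pZ\\pZ&p^2Z\end{pmatrix}\succeq0,$$
and Fact 1 yields $Y_o\succeq pZ$.

For (1), fix $o$. The matrix $D_o$ is symmetric and maps $V_j$ into $V_{j+1}$. Thus $E_iD_oE_j=0$ for $|i-j|>1$. We claim that
$$D_o=U^TU,\qquad U=U_0+U_1,\qquad U_0=\sum_jE_jUE_j,\quad U_1=\sum_jE_jUE_{j+1}$$
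for some $U$. If $D_o$ is definite, take its upper triangular Cholesky factor in an orthonormal basis adapted to $V_0\subseteq V_1\subseteq\cdots$. The identity $U=(U^T)^{-1}D_o$ shows that $E_iUE_j=0$ for $j>i+1$. In general, factor $D_o+\epsilon I$ and pass to a convergent subsequence as $\epsilon\to0$.

Now $QUQ^{-1}=U_0+q^{-1}U_1$ and $QU^TQ^{-1}=(U_0+qU_1)^T$. Therefore $N_o=B_1^TB_2$, where
$$B_1=q^{-1/2}U_0+q^{1/2}U_1,\qquad B_2=q^{1/2}U_0+q^{-1/2}U_1.$$
The block diagonal part of $D_o$ is $U_0^TU_0+U_1^TU_1$. Expanding the products gives
$$\tfrac12\big(B_1^TB_1+B_2^TB_2\big)=D_o+(\cosh v-1)\sum_jE_jD_oE_j. \tag{2}$$

By Fact 2, $Y_o=Y^{1/2}CY^{1/2}N_o^T$ for some $C$ of norm at most 1. By Cauchy–Schwarz,
$$\begin{aligned}
\operatorname{tr}Y_o&=\operatorname{tr}\big(CY^{1/2}B_2^TB_1Y^{1/2}\big)\\
&\le\|B_2Y^{1/2}\|_F\,\|B_1Y^{1/2}\|_F\\
&\le\operatorname{tr}\Big(Y\cdot\tfrac12\big(B_1^TB_1+B_2^TB_2\big)\Big).
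\end{aligned}$$
Since $\sum_oD_o=I$, the right-hand sides of (2) sum over $o$ to $(\cosh v)I$. This proves the first assertion. ∎

The next lemma selects the weights. It turns inequalities between ranks into an inequality at every individual secret.

**Lemma 2 (balancing).** *Let $\gamma_0,\gamma_1,\dots$ be reals such that $\sum_j\gamma_jm_j^T>0$ for every nonempty $T\subseteq\mathcal S$. Then there are positive weights $w$ for which*
$$\phi_s(w):=\sum_j\gamma_jE_j(s,s)\ge0\qquad\text{for all }s.$$

*Proof.* For $\Lambda>1$, call a nonempty proper subset $T$ *dominant* if $w(s)\ge\Lambda w(s')$ for all $s\in T$ and $s'\notin T$. We first show that $\Lambda$ can be chosen, independently of $w$, so that
$$T\text{ dominant}\quad\Longrightarrow\quad\sum_{s\in T}\phi_s(w)>0. \tag{3}$$

Fix $j<K$, and let the columns of a matrix $\Phi$ form a basis of $P_j$. Call $B\subseteq\mathcal S$ a *base* if $|B|=R(j)$ and the submatrix $\Phi_B$ with rows in $B$ is invertible. Draw a base with probability proportional to
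$$\omega(B)=(\det\Phi_B)^2\prod_{s\in B}w(s).$$
By the Cauchy–Binet formula, $\Pi_j(s,s)=\Pr(s\in B)$. Hence $\sum_{s\in T}\Pi_j(s,s)=\mathbb E|B\cap T|$.

We always have $|B\cap T|\le R_T(j)$. If the inequality is strict, some row $s\in T$ is outside the span of the rows in $B\cap T$. Its expansion in $B$ involves some $s'\in B\setminus T$, so $B'=(B\setminus\{s'\})\cup\{s\}$ is a base. For dominant $T$ we get $\omega(B')\ge c\Lambda\,\omega(B)$, where $c>0$ depends only on $\Phi$. Thus $B$ has probability at most $1/(c\Lambda)$, and
$$\Big|\sum_{s\in T}\Pi_j(s,s)-R_T(j)\Big|\le\frac{K2^K}{c\Lambda}.$$
As $\Lambda\to\infty$, the sum in (3) therefore tends to $\sum_j\gamma_jm_j^T$, uniformly over the weights for which $T$ is dominant. This proves (3).

Put $M=K\ln\Lambda$. For $x\in[0,M]^{\mathcal S}$, let $w(s)=e^{x_s}$ and consider the continuous map
$$x_s\longmapsto\min\{M,\max\{0,\,x_s-\phi_s(w)\}\}.$$
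By Brouwer's theorem it has a fixed point. At that point, $\phi_s>0$ implies $x_s=0$, and $\phi_s<0$ implies $x_s=M$.

Since $\sum_s\phi_s=\sum_j\gamma_jm_j^{\mathcal S}>0$, some coordinate equals 0. Suppose some $\phi_s$ is negative. Then some coordinate equals $M$, so two consecutive values among the sorted coordinates differ by at least $\ln\Lambda$. The set $T$ of secrets above this gap is dominant. Each $s\in T$ has $x_s>0$, and hence $\phi_s\le0$. This contradicts (3). ∎

The last lemma is a standard consequence of Macaulay's theorem.

**Lemma 3 (growth).** *If $k,d\ge1$ and $R(k)\le\binom{k+d}{d}$, then $R_T(k+i)\le R_T(k)\,e^{id/k}$ for all nonempty $T$ and all $i\ge0$.*

*Proof.* Fact 3 applies to $h=R_T$, through the graded algebra $\bigoplus_j(P_j|_T)z^j$. Suppose that $j\ge k$ and $R_T(j)\le\binom{j+d}{d}$, as holds for $j=k$. We may then use $d+1$ variables. Let $D$ and $D'$ be the sets of exponent vectors of degrees $j$ and $j+1$ described in Fact 3.

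If $\beta\in D'$ and $\beta_l>0$, then $\alpha=\beta-e_l$ lies in $D$ and $\beta_l=\alpha_l+1$. Thus
$$(j+1)|D'|=\sum_{\beta\in D'}\sum_l\beta_l\le\sum_{\alpha\in D}\sum_l(\alpha_l+1)=(j+d+1)|D|.$$
It follows that $R_T(j+1)\le(1+\frac d{j+1})R_T(j)\le\binom{j+1+d}{d}$. Induction on $j$ completes the proof. ∎

*Proof (of Theorem 1).* Put
$$v=\frac{d}{\eta k},\qquad y_j=\frac{q^{(j-k)_+}}{1-\eta}.$$
For nonempty $T$, summation by parts and Lemma 3 give
$$g_T:=\sum_jm_j^Tq^{(j-k)_+}=(1-q)\sum_{i\ge0}R_T(k+i)q^i\le R_T(k)\frac{1-q}{1-q^{1-\eta}}<\frac{R_T(k)}{1-\eta}. \tag{4}$$
The last step uses $q^{1-\eta}<1-(1-\eta)(1-q)$.

Let $A_T=\sum_{j\le k}m_j^Tq^{2j}$, so that $A_T\ge q^{2k}R_T(k)$. By (4),
$$\sum_j\frac{m_j^Tq^{2j}}{y_j}=(1-\eta)\Big(A_T+q^{2k}\big(g_T-R_T(k)\big)\Big)<A_T\le\sum_jm_j^Tq^{2j}.$$
Hence Lemma 2 applies with $\gamma_j=q^{2j}(1-1/y_j)$. Use the weights it provides, and put $Y=\sum_jy_jE_j$. For every $s$,
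$$u_s^TY^{-1}u_s=\frac{\sum_jq^{2j}y_j^{-1}E_j(s,s)}{\sum_jq^{2j}E_j(s,s)}\le1,$$
so $Y\succeq u_su_s^T$. Also, (4) gives $\operatorname{tr}Y=g_{\mathcal S}/(1-\eta)\le R(k)/(1-\eta)^2$.

Fix an attack $\tau$ and attach $Y$ to the empty sequence. At each sequence $\sigma$, apply Lemma 1 to its matrix and the input $\tau(\sigma)$. By induction we obtain matrices $Y_\sigma$, $\sigma\in\mathcal O^n$, with
$$Y_\sigma\succeq p_\tau(\sigma|s)\,u_su_s^T\quad\text{for all }s,\qquad\sum_\sigma\operatorname{tr}Y_\sigma\le(\cosh v)^n\operatorname{tr}Y.$$
Taking traces in the first relation gives $\max_sp_\tau(\sigma|s)\le\operatorname{tr}Y_\sigma$. Now sum over $\sigma$ and use $\cosh v\le e^{v^2/2}$. ∎

**Corollary 1 (square-root law).** *For every system and every $n\ge1$,*
$$L(n)\le30\,R\big(\lceil\sqrt n\,\lceil\log R(n)\rceil\rceil\big).$$

*Proof.* Let $d=\lceil\log R(n)\rceil$ and $k=\lceil d\sqrt n\rceil$. If $d=0$ or $k>n$, use Proposition 1. Otherwise $k\ge d\ge1$ and $R(k)\le2^d\le\binom{k+d}{d}$. Apply (1), noting that $4e^2<30$. ∎

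*Remark 1.* The quantity $\log L(n)$ also bounds Shannon leakage and logarithmic gain-function leakage, for every prior and every nonnegative gain function [1]. Our upper bounds therefore cover attackers who are allowed several guesses. By [17], they also bound the regret of prediction against any finite class of experts.

*Remark 2.* Theorem 1 depends on the system only through the space $P_1$. It remains valid if the attacker may design new experiments whose columns lie in that space. For the same reason, it cannot detect protection that is due only to the strength of the noise. If $R(1)=K$, as in the Crowds example of [5], it adds nothing to the class count.

**Tightness.** No bound in terms of the rank sequence can do much better, whatever that sequence is. The construction uses the classical lifting of a monomial ideal to a set of points [12].

**Theorem 2.** *Let $R$ be the rank sequence of a system with $r=R(1)-1\ge1$, and let $k\ge1$. There is a one-input system with rank sequence $j\mapsto R(\min(j,k))$ whose leakage is at least $R(k)/2$ for all $n\ge2k^2\ln(4r)$.*

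*Proof.* Choose a basis $1,x_1,\dots,x_r$ of $P_1$, and order the monomials in the $x_i$ by degree and then lexicographically. Let $D\subseteq\mathbb N^r$ contain the exponents of those monomials that, as functions on $\mathcal S$, are not linear combinations of earlier ones. Exactly $R(j)$ elements of $D$ have degree at most $j$. A linear relation can be multiplied by any monomial, so $D$ is closed downwards.

Take the secrets $\mathcal S'=\{\alpha\in D:|\alpha|\le k\}$, where $|\alpha|=\sum_i\alpha_i$. The observables are $0,\dots,r$, with
$$p(i|\alpha)=\alpha_i/k\quad(i\ge1),\qquad p(0|\alpha)=1-|\alpha|/k.$$
Products of $j$ columns span the same space as the functions $\alpha\mapsto\prod_i\binom{\alpha_i}{\beta_i}$ with $|\beta|\le j$. Those with $\beta\notin\mathcal S'$ vanish on $\mathcal S'$, by downward closure. The others are independent, by triangularity. This gives the stated ranks.

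The attacker estimates $\alpha_i$ by rounding $k$ times the frequency of $i$. By Hoeffding's inequality, the error probability is at most $2re^{-n/(2k^2)}\le1/2$ for each of the $R(k)$ secrets. ∎

Thus, among systems whose ranks are bounded by a given rank sequence $R$ with $r\ge1$, the largest leakage after $n$ executions lies between
$$\tfrac12R\Big(\Big\lfloor\sqrt{n/(2\ln4r)}\Big\rfloor\Big)\qquad\text{and}\qquad30\,R\big(\lceil\sqrt n\,\lceil\log R(n)\rceil\rceil\big).$$

**Identification and rate of convergence.** Say that $n$ executions *identify the secret* if some attack outputs the correct class with probability at least $2/3$, whatever the secret is. Recall that $\kappa$ is the first index at which the rank equals $K$.

**Theorem 3.** *If $K\ge2$ and $n$ executions identify the secret, then $\kappa\le29\sqrt n\,\lceil\log K\rceil$.*

*Proof.* Necessarily $n\ge1$. Let $d=\lceil\log K\rceil$ and $k=\lceil8d\sqrt n\rceil$. The system restricted to a nonempty set $T$ of secrets has leakage at least $2|T|/3$, and $R_T(k)\le2^d\le\binom{k+d}{d}$. Theorem 1 with $\eta=1/5$ gives
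$$\tfrac23|T|\le\tfrac{25}{16}e^{25/128}R_T(k)\le2R_T(k).$$
Apply Fact 4 to the evaluation functionals on $P_k$. It partitions $\mathcal S$ into three sets, on each of which $P_k$ realizes every function.

Let $T$ be one of these sets. For $t\in T$, choose $f_t\in P_k$ whose restriction to $T$ is the indicator of $t$. We claim that for each $s\notin T$ some function in $P_{k+1}$ vanishes on $T$ but not at $s$. If all $f_t(s)$ are zero, take $1-\sum_tf_t$. Otherwise choose $t$ with $f_t(s)\ne0$ and a column $g$ with $g(s)\ne g(t)$, and take $(g-g(t))f_t$.

For any secret $s$, multiply $f_s$ by the functions just obtained for the two sets not containing $s$. The product lies in $P_{3k+2}$ and is nonzero exactly at $s$. Hence $\kappa\le3k+2\le29d\sqrt n$. ∎

For a one-input system with a prior of full support, the exponent of convergence to the limiting leakage is the least Chernoff information between distinct rows (see [22]). Denote it by $\rho$, measured in nats.

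**Corollary 2.** *For a one-input system with $K\ge2$,*
$$\kappa\le29\lceil\log K\rceil\sqrt{1+\ln(3K)/\rho}.$$

*Proof.* For each secret, maximum-likelihood guessing returns the wrong class with probability at most $Ke^{-n\rho}$. Apply Theorem 3 with $n=\lfloor\ln(3K)/\rho\rfloor+1$. ∎

In particular, if $\kappa\ge58\lceil\log K\rceil$, then $\rho=O(\log^3K/\kappa^2)$. This holds for every channel matrix with the given column span.

## 5 Examples

**Dice.** Let the secrets be the distributions on $\{0,\dots,d\}$ whose entries are multiples of $1/n$, and let an execution return one sample. The triangularity argument in Theorem 2 gives $R(j)=\binom{j+d}{d}$ for $j\le n$.

Let the attacker guess the empirical distribution, and let $G$ be the matrix of guessing probabilities. This is the classical Bernstein operator. By the formula for multinomial factorial moments, $G$ preserves each $P_j$ and acts on $P_j/P_{j-1}$ as the scalar $\lambda_j=\prod_{i<j}(1-i/n)$. Hence, for $k\le n/2$,
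$$L(n)\ge\operatorname{tr}G\ge\lambda_kR(k)\ge e^{-k^2/n}R(k). \tag{5}$$

For $k\ge2d$ and $n=\lceil k^2/d\rceil$, inequalities (1) and (5) give
$$e^{-d}R(k)\le L(n)\le7e^{2d}R(k).$$
So Theorem 1 is accurate here to $O(d)$ bits, and it recovers the order $n^{d/2}$ of [19].

If instead $n=\lceil b^2k^2/d\rceil$ for an integer $b\ge1$, applying (5) at $bk$ gives $L(n)\ge(b/(2e))^dR(k)$. A bound of the form $2^{O(d)}R(k)$ therefore cannot hold beyond $n=O(k^2/d)$, which is the range that (1) provides.

**Keys in an abelian group.** Let the secret range over a finite abelian group $\mathbb G$ with at least two elements. Suppose all columns have Fourier spectrum in a set $\Gamma$ of characters, written additively, with $0\in\Gamma=-\Gamma$. Products of $k$ columns have spectrum in the sumset $k\Gamma$, so $R(k)\le|k\Gamma|$. Corollary 1 yields
$$L(n)\le30\,|k\Gamma|,\qquad k=\lceil\sqrt n\,\lceil\log|\mathbb G|\rceil\rceil.$$
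No description of the structure of $\Gamma$ is needed. Let $\Delta$ be the diameter of the Cayley graph that $\Gamma$ defines on the dual group. By Theorem 3, recovering every key with probability at least $2/3$ requires
$$n\ge\Big(\frac{\Delta}{29\lceil\log|\mathbb G|\rceil}\Big)^2.$$

For a numerical instance, let the key be $s\in\mathbb Z_N$, where $N$ is a 256-bit prime. The attacker chooses a multiplier $|a|\le2^{20}$ and an offset $b\in\mathbb Z_N$, and sees a bit with mean $\frac12\big(1+\cos(2\pi(as+b)/N)\big)$. All keys are distinguishable, so the whole key leaks in the limit.

After $n=2^{40}$ executions, Proposition 1 allows about 61 bits of leakage. Taking $k=2^{22}$ and $d=2$, we have $R(k)\le2^{43}+1\le\binom{k+2}{2}$. Then (1) gives fewer than 46 bits. The same figure holds for all observations with this spectrum.

## 6 Interactive Observations and Hidden Markov Models

We now let each execution produce a trace, as in [5, §6], and allow the attacker to supply an input at every step. A model with state set $\mathcal S$ is given by nonnegative matrices $M_{a,o}$ such that $\sum_oM_{a,o}$ is stochastic for each $a$. The entry $M_{a,o}(s,s')$ is the probability of emitting $o$ and moving to $s'$ from state $s$ on input $a$. The secret is the initial state, and it is restored before each execution.

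For $\sigma=(a_1,o_1)\cdots(a_t,o_t)$, put $M_\sigma=M_{a_1,o_1}\cdots M_{a_t,o_t}$. Let $\widehat P_1$ be the span of the vectors $M_\sigma\mathbf 1$ over all finite $\sigma$. Let $\widehat R(k)$ be the dimension of the span of $k$-fold pointwise products from $\widehat P_1$. Its limit $\widehat K$ is the number of classes of states that no trace distinguishes. Let $\widehat\kappa$ be the first index at which this limit is attained.

**Corollary 3.** *For rational matrices, $\widehat R$ is computable in polynomial time. For every model and every finite trace length, the following hold.*

1. *If $k,d\ge1$ and $\widehat R(k)\le\binom{k+d}{d}$, then $n$ executions have leakage at most $4\widehat R(k)e^{2nd^2/k^2}$.*
2. *If $\widehat K\ge2$ and $n$ executions determine the class of every initial state with probability at least $2/3$, then $\widehat\kappa\le29\sqrt n\,\lceil\log\widehat K\rceil$.*

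*Proof.* As in [5], a basis of $\widehat P_1$ is obtained from $\mathbf 1$ by repeatedly applying the matrices $M_{a,o}$ and retaining independent vectors. At most $|\mathcal S|$ vectors are retained. The procedure of Section 3 then computes $\widehat R$.

Fix the trace length $t$. Regard each input policy of depth $t$ as one input of a system with observables $\mathcal O^t$. Every column of this system has the form $M_\sigma\mathbf 1$, so its rank sequence is at most $\widehat R$. The first assertion follows from Theorem 1. Under the hypothesis of the second, this system has exactly $\widehat K$ classes, and Theorem 3 applies. ∎

The basis used in [5] to compute the limiting leakage thus also bounds the leakage after any given number of executions, however long they last.

## 7 Conclusion and Further Work

For every finite system, the leakage of $n$ adaptive executions is bounded, up to a constant factor, by the rank of $\sqrt n$ executions times a logarithm. Up to logarithmic factors in the number of executions, this is the best conclusion that can be drawn from any rank sequence.

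Two questions remain open. Theorem 1 loses a constant factor at $n=k^2/d^2$ and a factor $2^{O(d)}$ at $n=k^2/d$. We do not know whether a constant loss suffices throughout $n\le ck^2/d$ for some absolute $c>0$. It would also be useful to replace rank by a notion that is stable under small perturbations, so that the bound could be applied to channel matrices estimated from measurements.
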